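\documentclass[a4paper,abstracton]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SPT}{\mathrm{SPT}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\KL}{\mathrm{KL}}
\allowdisplaybreaks

\begin{document}

\title{Asymptotically Tight Approximation of the Recoverable Robust Single Machine Scheduling Problem Under Discrete Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study recoverable robust single machine scheduling with $K$ explicitly listed scenarios of processing times. A first-stage schedule is chosen, a scenario is revealed, and at most $k$ jobs may then change position. The objective is the first-stage sum of completion times plus the worst-case second-stage sum of completion times.

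For every fixed $\eps>0$, we give a randomised polynomial-time algorithm with approximation ratio $(1+\eps)\min\{k,\ln K\}+O_\eps(1)$. Both leading terms are matched by lower bounds: a ratio of $k-1-\eps$ is NP-hard for every fixed $k\ge3$, and a ratio of $(1-\eps)\ln K$ is NP-hard when $k$ is part of the input. If the worst case is replaced by an expectation over the listed scenarios, we obtain a randomised constant-factor approximation for all $k$ and $K$.
\end{abstract}

\section{Introduction}

This paper is concerned with sequencing $n$ jobs on one machine to minimise the sum of their completion times, when processing times are uncertain and the sequence can be repaired to a limited extent once they are known. We use the model of \cite{bg21}, which applies the recoverable robustness of \cite{llms09} to the problem $1||\sum C_j$. Bold and Goerigk treat interval uncertainty, where only one scenario matters, and obtain a 2-approximation. They ask how other uncertainty sets affect the problem. We answer this question for discrete uncertainty.

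Let $N=\{1,\dots,n\}$ be the set of jobs. It is convenient to count positions from the end. A \emph{schedule} is a bijection $r:N\to\{1,\dots,n\}$, and the job of \emph{rank} $r_j=1$ is processed last. Under processing times $q$, the sum of completion times is $q\cdot r=\sum_jq_jr_j$. Its minimum, denoted by $\SPT(q)$, is attained by giving rank $i$ to the $i$-th longest job.

We are given first-stage processing times $p\in\mathbb{Z}_{\ge0}^N$, scenarios $q^1,\dots,q^K\in\mathbb{Z}_{\ge0}^N$, and a number $\Delta$ of jobs that must keep their position. We write $k=n-\Delta$, and let $Q(r,q)$ be the minimum of $q\cdot r'$ over all schedules $r'$ that differ from $r$ on at most $k$ jobs. The task is to find a first-stage schedule for
\begin{equation}
\OPT=\min_r\Big(p\cdot r+\max_{s=1,\dots,K}Q(r,q^s)\Big).\tag{D-RecSMSP}\label{prob}
\end{equation}
Let $\X$ be the set of permutation matrices, where $x_{ij}=1$ means that job $j$ has rank $i$. The mixed-integer program of \cite{bg21} extends to $K$ scenarios as follows:
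\begin{equation}
\begin{aligned}
\min\ &\sum_{i,j}ip_jx_{ij}+\max_s\sum_{i,j}iq^s_jy^s_{ij}\\
\text{s.t. }&0\le z^s_{ij}\le x_{ij},\quad z^s_{ij}\le y^s_{ij}&&\forall i,j,s\\
&\sum_{i,j}z^s_{ij}\ge\Delta&&\forall s\\
&x,y^1,\dots,y^K\in\X.
\end{aligned}\tag{MIP}\label{mip}
\end{equation}

The closest earlier results concern two special cases. The case $K=1$ is the problem of \cite{bg21}. Their 2-approximation can be understood as interleaving two optimal orders, and interleaving $K+1$ orders gives the ratio $K+1$ in general. The case $k=0$ is min-max scheduling with scenarios. It is NP-hard for two scenarios \citep{yy02}, and for unbounded $K$ it is approximable within $2$ and NP-hard to approximate within $6/5-\eps$ \citep{mms13}. Without recovery, the ratio 2 also holds for the conditional value at risk \citep{kz19}. For general $k$ and $K$, we know of no earlier guarantee that is sublinear in $K$, and of no lower bound that rules out a constant ratio.

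Among related models, \cite{bg20} consider polyhedral uncertainty with recovery by disjoint swaps. \cite{fhlw20} prove W[1]-hardness of the recoverable assignment problem with general costs. \cite{kz17} show that even the recoverable selection problem is not approximable at all under discrete uncertainty, unless $\mathrm{P}=\mathrm{NP}$. Positive results must therefore make use of the scheduling cost structure.

Our main result is that, for every fixed $\eps>0$, \eqref{prob} can be approximated in randomised polynomial time within
\[
(1+\eps)\min\{k,\ln K\}+O_\eps(1),
\]
and that neither leading term can be improved by a constant factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Section~\ref{sec:prop} expresses a relaxed recovery cost as an area and shows how to return from this relaxation to schedules. Section~\ref{sec:k} gives a deterministic algorithm with ratio $k+O(\sqrt{k+1})$, which is polynomial for $k=O(\log K)$. Section~\ref{sec:lp} rounds the linear relaxation of \eqref{mip}, which gives a constant ratio for expected costs. Section~\ref{sec:log} obtains the ratio $(1+\eps)\ln K+O_\eps(1)$. The lower bounds are proved in Section~\ref{sec:hard}, and Section~\ref{sec:concl} lists what remains open. Throughout, a randomised algorithm must meet its guarantee with probability at least $2/3$, and $(z)_+=\max\{z,0\}$.

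\section{Problem properties}\label{sec:prop}

Our algorithms first compute approximate ranks. A \emph{profile} is a vector $\theta\in\mathbb{R}_{>0}^N$. It has \emph{density} $a$ if, for every $t>0$, at most $at$ jobs satisfy $\theta_j\le t$. Sorting the jobs by such a profile gives a schedule with $r\le a\theta$. The componentwise minimum of profiles of densities $a_1$ and $a_2$ has density $a_1+a_2$.

For a doubly stochastic matrix $x$, we write $x_j(t)=\sum_{i\le t}x_{ij}$. Since $\sum_jx_j(t)\le t$, the profile
\begin{equation}\label{eq:quantile}
\theta_j=\min\{t:x_j(t)\ge1/a\}
\end{equation}
has density $a$ for every $a\ge1$.

We next define a relaxed recovery cost. For $\ell\ge0$, add $k$ \emph{dummies}, each with processing time $0$ and $\theta$-value $\ell$, and let
\[
Q_\ell(\theta,q)=\min_\sigma\sum_{j\in N}q_j\theta_{\sigma(j)},
\]
where $\sigma$ ranges over the permutations of the jobs and dummies that move at most $k$ elements. This function is non-decreasing in $\theta$, and $Q_\ell(r,q)\le Q(r,q)$ for every schedule $r$.

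As an example, take $q=(100,10,1)$, $\theta=(10,100,1000)$, $\ell=0$ and $k=4$. Each job costs $1000$, and two disjoint swaps can help only two of them. One cycle through a dummy gives the jobs the values $(0,10,100)$, at a total cost of $200$. Such cycles are the reason why the leading term of the ratio is $k$ and not $k/2$.

Associate with job $j$ the rectangle $[0,\theta_j)\times[0,q_j)$. For $U\subseteq N$ and $t,u\ge0$, let
\[
\nu^U_\theta(t,u)=|\{j\in U:\theta_j>t,\ q_j>u\}|,\qquad\nu_\theta=\nu_\theta^N.
\]
The vector $q$ will be clear from the context. Double integrals are taken over $t,u\ge0$, so that $\iint\nu_\theta^U=\sum_{j\in U}q_j\theta_j$.

\begin{lemma}\label{lem:area}
\textnormal{(a)} For every profile $\theta$,
\[
Q_0(\theta,q)=\min\Big\{\iint\max\{\nu_\theta-h,\nu_\theta^U\}:U\subseteq N,\ h\in\mathbb{Z}_{\ge0},\ |N\setminus U|+h\le k\Big\}.
\]
\textnormal{(b)} Let $r,\theta$ be profiles and $Z=\{j:r_j<\theta_j\}$. If $r_j\ge\ell$ for all $j\in Z$, then
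\[
Q_\ell(\theta,q)\le Q_\ell(r,q)+\sum_{j\in Z}q_j\theta_j.
\]
\end{lemma}

\begin{proof}
(a) Given $\sigma$, put $\theta'_j=\theta_{\sigma(j)}$. Let $U$ be the set of jobs whose value does not decrease, and let $h$ be the number of jobs and dummies whose value increases. Then $|N\setminus U|+h\le k$ and $\nu_{\theta'}\ge\nu_\theta^U$. As many elements cross a level $t$ downwards as upwards, so $\nu_{\theta'}\ge\nu_\theta-h$. Since $\sigma$ costs $\iint\nu_{\theta'}$, this proves `$\ge$'.

Conversely, given $U$ and $h$, redistribute the values of $B=N\setminus U$ and of $h$ dummies so that longer jobs receive smaller values. The number of jobs in $B$ that are longer than $u$ and receive a value above $t$ is
\[
\big(|\{j\in B:q_j>u\}|-|\{j\in B:\theta_j\le t\}|-h\big)_+\le(\nu_\theta^B(t,u)-h)_+.
\]
The claim follows from $\nu_\theta^U+(\nu_\theta^B-h)_+=\max\{\nu_\theta-h,\nu_\theta^U\}$.

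(b) Take an optimal $\sigma$ for $r$. In its cycles, replace each moved job of $Z$ by an unused dummy. The number of moved elements is unchanged. Under $\theta$, each $j\in Z$ now costs $q_j\theta_j$, and no other job costs more than it did before.
\end{proof}

A real schedule has no dummies, so short jobs must take their place. This requires short jobs of small rank in every scenario. Given an integer $\lambda\ge36$, call the $\lfloor n/\lambda\rfloor$ longest jobs of a scenario \emph{long}, breaking ties arbitrarily, and call the others \emph{short}.

\begin{lemma}\label{lem:order}
For any rational probability vector $(\pi_s)$, one can find in polynomial time a schedule $\phi$ and numbers $b_s\ge0$ with $\sum_s\pi_s\lambda^{b_s}\le2$ such that, in each scenario $s$, the $i$-th smallest $\phi$-rank of a short job is at most $2(i+b_s)$.
\end{lemma}

\begin{proof}
Assign the ranks $1,2,\dots$ in turn. Let $l_s(m)$ be the number of jobs of rank at most $m$ that are long in scenario $s$, and choose each job to minimise $P_m=\sum_s\pi_s\lambda^{l_s(m)}$. While at least $n/2$ jobs remain, a random remaining job is long in a given scenario with probability at most $2/\lambda$. Hence $P_m\le3^m$ for $m\le n/2$.

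Let $b_s=\max_{m\ge0}(l_s(m)-m/2)$. The terms with $m>n/2$ are negative, so $\sum_s\pi_s\lambda^{b_s}\le\sum_{m\ge0}3^m\lambda^{-m/2}\le2$. If the $i$-th short job has rank $m$, then $m-i=l_s(m)\le b_s+m/2$.
\end{proof}

\begin{lemma}\label{lem:convert}
Let $\lambda$, $\phi$ and $b_s$ be as in Lemma~\ref{lem:order}, and let $0\le\ell\le n/2$ be an integer. Let $\theta$ be a profile of density $a$ in which at most $\ell$ jobs have $\theta_j<\ell$. For $c\ge4$ and $a'=a+2c$, one can find in polynomial time a schedule $r$ with $p\cdot r\le(a'/c)\SPT(p)$ and, for all $s$,
\[
Q(r,q^s)\le a'Q_\ell(\theta,q^s)+\Big(\frac{2a'}{c}\big(1+(b_s-\ell)_+\big)+\frac{4k\lambda^2}{n}\Big)\SPT(q^s).
\]
\end{lemma}

\begin{proof}
Let $r^p$ be an optimal schedule for $p$, and sort by $\min\{\theta,\phi/c,r^p/c\}$. This profile has density $a'$, so $r\le a'\theta$, $r\le(a'/c)\phi$ and $r\le(a'/c)r^p$. The first claim follows.

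Fix $q=q^s$ and put $\gamma=(2a'/c)(1+(b_s-\ell)_+)$. Let $f_1,f_2,\dots$ be the short jobs with $\theta_j\ge\ell$, in the order of $\phi$. There are at least as many of them as there are long jobs. Since $c\ge4$,
\[
r_{f_i}\le(2a'/c)(i+\ell+b_s)\le a'\ell+\gamma i.
\]
Let $\sigma$ attain $Q_\ell(\theta,q)$ and let $J$ be the set of long jobs that it moves. Let $J_1$ consist of those $j\in J$ for which $\sigma(j)$ is a dummy or one of the $f_i$. Set $\sigma'(j)=f_i$ for the $i$-th longest job of $J_1$, and $\sigma'(j)=\sigma(j)$ for $j\in J\setminus J_1$. Then $\sigma':J\to N$ is injective and $|J\cup\sigma'(J)|=|J\cup\sigma(J)|\le k$. Extend $\sigma'$ to a permutation of $N$ that fixes all jobs outside $J\cup\sigma'(J)$, and give job $j$ the rank $r_{\sigma'(j)}$. This is a feasible recovery.

The $i$-th longest job $j$ of $J_1$ costs at most $a'q_j\theta_{\sigma(j)}+\gamma iq_j$, and the terms $iq_j$ sum to at most $\SPT(q)$. A job in $J\setminus J_1$, or a job moved by neither $\sigma$ nor $\sigma'$, costs at most $a'q_j\theta_{\sigma(j)}$. This leaves at most $2k$ jobs, all short. For a short job $j$, more than $n/\lambda$ jobs have length at least $q_j$, so $\SPT(q)\ge q_jn^2/(2\lambda^2)$. It therefore costs at most $nq_j\le2\lambda^2\SPT(q)/n$.
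\end{proof}

\section{An approximation algorithm for small recovery budgets}\label{sec:k}

We first give a guarantee that does not depend on the number of scenarios.

\begin{theorem}\label{thm:k}
\eqref{prob} has a deterministic approximation algorithm with ratio $k+32\lceil\sqrt{k+1}\,\rceil$ whose running time is $2^{O(k)}$ times a polynomial in the input size.
\end{theorem}

The algorithm either rounds a fractional assignment or cuts it off, in the manner of the knapsack cover inequalities of \cite{cflp00}.

\begin{proof}
Let $\kappa=\lceil\sqrt{k+1}\,\rceil$ and $a=k+\kappa+1$. Instances with $n<36^4$ are solved by enumeration. Otherwise let $\lambda=\lfloor n^{1/4}\rfloor$, and let $\ell$ be the least integer with $\lambda^\ell\ge2K$. As $n\le\lambda^5$, we have $n^\ell\le n(2K)^5$. If $\ell>n/2$, we can enumerate all $n!\le n^{2\ell}$ schedules. If not, we try every choice of the jobs with ranks $1,\dots,\ell$, which we call a \emph{prefix}.

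The value $Q_\ell(\theta,q)$ can be computed within the stated time. Indeed, we seek a cheapest set of disjoint cycles on at most $k$ vertices in the complete digraph on the jobs and dummies, with arc costs $q_i(\theta_j-\theta_i)$. We use colour coding \citep{ayz95}. For each colouring in a $k$-perfect family, dynamic programming finds the cheapest colourful cycle on each set of colours, and then the cheapest combination of disjoint colour sets.

Fix a prefix and an integer $T\ge0$. Given a doubly stochastic $x$ that agrees with the prefix, define $\theta$ by \eqref{eq:quantile}. Jobs in the prefix have $\theta_j$ equal to their rank, and all others have $\theta_j>\ell$. We accept $\theta$ if $Q_\ell(\theta,q^s)\le(1+1/\kappa)T$ for all $s$.

Suppose instead that $G=Q_\ell(\theta,q)>(1+1/\kappa)T$ for some scenario $q$. Let $S$ consist of $k$ jobs with the largest values $q_j\theta_j$, and consider the following inequality in variables $\hat x$:
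\begin{equation}\label{eq:cut}
\sum_{j\in S}\hat x_j(\theta_j-1)+\sum_{j\notin S}\frac{q_j\theta_j}{G-T}\,\hat x_j(\theta_j-1)\ge1.
\end{equation}
If a schedule $r$ has the given prefix and $Q(r,q)\le T$, then Lemma~\ref{lem:area}(b) gives $\sum_{j:r_j<\theta_j}q_j\theta_j\ge G-T$. Its matrix therefore satisfies \eqref{eq:cut}. On the other hand, $\sum_{j\notin S}q_j\theta_j\le G$, because at most $k$ jobs move. The coefficients in \eqref{eq:cut} thus sum to at most $k+G/(G-T)\le a$. Since $x_j(\theta_j-1)<1/a$, the matrix $x$ violates \eqref{eq:cut}.

These inequalities have polynomial encoding length. After polynomially many steps, the ellipsoid method \citep{gls88} either reaches an accepted profile or shows that no schedule with this prefix has $\max_sQ(r,q^s)\le T$. For every $T\ge\OPT$, some prefix leads to acceptance. Binary search therefore yields an accepted profile for some $T\le\OPT$.

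Apply Lemma~\ref{lem:convert} with $\pi_s=1/K$ and $c=4\kappa$. Then $b_s\le\ell$, $a'=k+9\kappa+1\le10\kappa^2$ and $4k\lambda^2/n\le4k/\sqrt n\le4\kappa$. Both $\SPT(p)$ and $\SPT(q^s)$ are at most $\OPT$, so the ratio is at most
\[
a'(1+1/\kappa)+3a'/c+4\kappa\le k+32\kappa.\qedhere
\]
\end{proof}

\section{Rounding the linear relaxation}\label{sec:lp}

In this section, scenario $s$ has a given probability $\pi_s>0$. For $\beta\in(0,1]$, the conditional value at risk of a vector $(V_s)$ is its mean over the worst $\beta$-fraction of the distribution, that is,
\[
\CVaR_\beta(V)=\min_{\tau}\Big(\tau+\frac1\beta\sum_s\pi_s(V_s-\tau)_+\Big).
\]
For $\beta=1$ this is the expectation, and for $\beta=\pi_s=1/K$ it is the maximum.

\begin{theorem}\label{thm:lp}
Replace the maximum in \eqref{prob} and \eqref{mip} by $\CVaR_\beta$. A schedule whose objective value is $O(\log(2/\beta))$ times the value of the linear relaxation can be found in randomised polynomial time. In particular, the expected cost can be approximated within a constant that is independent of $k$ and $K$.
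\end{theorem}

We use the doubling scheme that \cite{bgk10} applied to generalised min-sum set cover. Let $x$ be doubly stochastic and $A\ge1$. At each level $i=0,1,2,\dots$, pick each job $j$ independently with probability $\min\{1,Ax_j(2^i)\}$. Set $\rho_j=2^i$ for the first level at which $j$ is picked, which is at most $\lceil\log_2n\rceil$. We denote this random profile by $\rho(x,A)$.

For $c\in\mathbb{R}_{\ge0}^N$ and an integer $H\ge0$, define
\[
D_H(c,\theta)=\int_0^\infty\big(|\{j:c_j\theta_j>\tau\}|-H\big)_+\,d\tau,\qquad\Phi_H(\theta)=\iint(\nu_\theta-H)_+.
\]
Thus $D_H(c,\theta)$ is the sum of all but the $H$ largest products $c_j\theta_j$.

\begin{lemma}\label{lem:sample}
The profile $\rho=\rho(x,A)$ has density $4A$ with probability at least $1-1/A$. Moreover, let $L\ge1$, and let $R$ be a random vector in $\{1,\dots,n\}^N$ with $160L\Pr[R_j\le t]\le Ax_j(t)$ for all $j$ and $t$. For a real number $h\ge0$ and $H=\lfloor h+2/5\rfloor$,
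\begin{align}
\E\big(D_H(c,\rho)-10I\big)_+&\le300\cdot4^{-L}I,&I&=\int_0^\infty\Big(\sum_j\Pr[c_jR_j>\tau]-h\Big)_+d\tau,\label{eq:D}\\
\E\big(\Phi_H(\rho)-10I'\big)_+&\le300\cdot4^{-L}I',&I'&=\iint(\E\nu_R-h)_+.\label{eq:Phi}
\end{align}
\end{lemma}

\begin{proof}
The number of jobs with $\rho_j\le2^i$ is a sum of independent indicators with mean at most $2A2^i$. By Chebyshev's inequality, it exceeds $4A2^i$ with probability at most $1/(2A2^i)$. Summing over $i$ proves the first claim.

Let $\mu(\tau)=\sum_j\Pr[c_jR_j>\tau]$ and $X(\tau)=|\{j:c_j\rho_j>\tau\}|$. We show that, for $\tau>0$ and integers $m\ge1$,
\begin{equation}\label{eq:point}
\E\big(X(2^m\tau)-\mu(\tau)-\tfrac1{10}\big)_+\le4^{-Lm}.
\end{equation}
Jobs with $c_j=0$ can be ignored. Put $v_j=\Pr[c_jR_j\le\tau]$. If $v_j>0$, then $\tau/c_j\ge1$, so there are $m$ levels with $2^i\in[\tau/c_j,2^m\tau/c_j]$. At each of them, $j$ is picked with probability at least $\min\{1,160Lv_j\}$. Hence $X(2^m\tau)$ counts only jobs in $S=\{j:160Lv_j<1\}$.

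Let $d=|S|-\mu(\tau)$, and note that $d\le\sum_{j\in S}v_j$. If $d\le1/10$, the left-hand side of \eqref{eq:point} is zero. Otherwise form $m$ independent trials, each using one of the $m$ levels of each job. In one trial, the number of picked jobs in $S$ has mean at least $160Ld$. By Chernoff's bound, it is below $d$ with probability at most $e^{-20Ld}$. If some trial picks at least $d$ jobs of $S$, then $X(2^m\tau)\le\mu(\tau)$. The left-hand side of \eqref{eq:point} is therefore at most $de^{-20Ldm}\le e^{-19Ldm}\le4^{-Lm}$.

Now let $\tau^*\ge0$ be least with $\mu(\tau^*)\le h+1/10$, so that $\tau^*\le10I$. If $\tau^*=0$, then at most $H$ jobs have $c_j>0$, and $D_H(c,\rho)=0$. Otherwise put $\tau'=\min\{\tau/2,\tau^*\}$. As $X(\tau)$ is an integer and $H+1>h+2/5$,
\[
(X(\tau)-H)_+\le5\big(X(\tau)-h-\tfrac15\big)_+\le5\big(\mu(\tau')-h-\tfrac1{10}\big)_++5\big(X(\tau)-\mu(\tau')-\tfrac1{10}\big)_+.
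\]
The first term vanishes for $\tau\ge2\tau^*$ and has integral at most $10I$. For the second, apply \eqref{eq:point} on $(0,2\tau^*]$ and on each interval $[2^m\tau^*,2^{m+1}\tau^*]$. Its expected integral is at most
\[
5\tau^*\Big(2\cdot4^{-L}+\sum_{m\ge1}2^m4^{-Lm}\Big)\le30\tau^*4^{-L}.
\]
This proves \eqref{eq:D}. Taking $c$ to be the indicator vector of $\{j:q_j>u\}$ and integrating over $u$ gives \eqref{eq:Phi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
Solve the linear relaxation. Put $T_s=\sum_{i,j}iq^s_jy^s_{ij}\ge\SPT(q^s)$ and $\bar T=\sum_s\pi_sT_s$. We may assume $\bar T>0$, since otherwise all scenarios are zero. Let $L\ge1$ be the least integer with $4^{-L}\le\beta$, let $A=160L$, and sample $\rho=\rho(x,A)$.

Fix $s$. Let $R_j$ and $R'_j$ be distributed as the $j$-th columns of $x$ and $y^s$, coupled so that $\Pr[R_j=R'_j]=\sum_i\min\{x_{ij},y^s_{ij}\}$. Then $h=\sum_j\Pr[R'_j>R_j]$ and $h'=\sum_j\Pr[R'_j<R_j]$ satisfy $h+h'\le k$. Both matrices are doubly stochastic, so for every $t$,
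\[
\sum_j\Pr[R_j>t\ge R'_j]=\sum_j\Pr[R'_j>t\ge R_j]\le h.
\]
Hence $\E\nu_R-h\le\E\nu_{R'}$, and $I'\le T_s$ in \eqref{eq:Phi}. We also have $\sum_j\Pr[q^s_jR_j>\tau]-h'\le\sum_j\Pr[q^s_jR'_j>\tau]$, so $I\le T_s$ when \eqref{eq:D} is applied to $c=q^s$ and $h'$.

The integers $H=\lfloor h+2/5\rfloor$ and $H'=\lfloor h'+2/5\rfloor$ sum to at most $k$. In Lemma~\ref{lem:area}(a), let $U$ omit the $H'$ jobs with largest $q^s_j\rho_j$. This gives
\[
Q_0(\rho,q^s)\le\Phi_H(\rho)+D_{H'}(q^s,\rho)\le20T_s+\xi_s,
\]
where $\xi_s\ge0$ and $\E\xi_s\le600\beta T_s$. With probability at least $0.89$, the profile $\rho$ has density $4A$ and $\sum_s\pi_s\xi_s\le6000\beta\bar T$.

Apply Lemma~\ref{lem:convert} with $\ell=0$, $\lambda=36$, $a=c=4A$ and the probability vector $(\pi_sT_s/\bar T)$. Then $p\cdot r\le3\,\SPT(p)$. Since $b_s\le L+36^{b_s-L}\le L+\beta36^{b_s}$, we obtain
\[
Q(r,q^s)\le O(L)(T_s+\xi'_s),\qquad\xi'_s=\xi_s+\beta36^{b_s}T_s,\qquad\sum_s\pi_s\xi'_s=O(\beta\bar T).
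\]
The function $\CVaR_\beta$ is monotone, positively homogeneous and subadditive. On non-negative vectors, it lies between the mean and $1/\beta$ times the mean. Thus $\CVaR_\beta(\xi')=O(\bar T)=O(\CVaR_\beta(T))$, and the theorem follows.
\end{proof}

\section{An approximation algorithm for arbitrary recovery budgets}\label{sec:log}

Theorem~\ref{thm:lp} gives a logarithmic ratio for \eqref{prob}. We now reduce its leading constant to $1+\eps$.

\begin{theorem}\label{thm:log}
For every fixed $\eps>0$, \eqref{prob} has a randomised polynomial-time approximation algorithm with ratio $(1+\eps)\ln K+O_\eps(1)$.
\end{theorem}

The algorithm solves a stronger relaxation and samples about $n\ln K$ pairs $(i,j)$ of a rank and a job from its solution. For a profile $\theta$ and a collection $Y$ of pairs, we write
\[
\theta[Y]_j=\min\big(\{\theta_j\}\cup\{i:(i,j)\in Y\}\big).
\]
We need three lemmas. The first solves the relaxation. The second is used to show that $O_\eps(n)$ draws serve one scenario almost without loss, with constant probability. The third turns this into a failure probability with the right exponent. Throughout, $\eps\in(0,1/2]$ is a fixed rational number and $\alpha=\eps/32$.

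The first lemma uses exact matching to control several criteria at once, following \cite{py00}. \cite{sao09} use exact matching for the second stage of the recoverable assignment problem.

\begin{lemma}\label{lem:config}
There is a randomised polynomial-time algorithm that, given an integer $T\ge1$, either fails or returns a doubly stochastic matrix $x$ with the following property. For each $s$, there is a random vector $R^s\in\{1,\dots,n\}^N$ such that $Q_0(R^s,q^s)\le(1+\eps)T$ always holds and $\Pr[R^s_j=i]\le(1+\alpha)x_{ij}$ for all $i,j$. If $T\ge\OPT$, the probability of failure is exponentially small.
\end{lemma}

\begin{proof}
Let $\mathcal{R}_s$ be the set of $R\in\{1,\dots,n\}^N$ for which some $\sigma$ in the definition of $Q_0$ satisfies $\sum_j\lfloor nq^s_jR_{\sigma(j)}/(\eps T)\rfloor\le n/\eps$. Its members have $Q_0(R,q^s)\le(1+\eps)T$. Consider the tuples $(x,R^1,\dots,R^K)\in\X\times\mathcal{R}_1\times\dots\times\mathcal{R}_K$ and the $Kn^2$ \emph{violations} $\mathbf{1}[R^s_j=i]-x_{ij}\in[-1,1]$. If $T\ge\OPT$, an optimal schedule gives a tuple whose violations are all zero.

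Given probability weights on the violations, round them down to multiples of $\alpha/(2Kn^3)$. Minimising the rounded weighted sum splits into an assignment problem for $x$ and one problem over each $\mathcal{R}_s$.

The latter is a perfect matching problem in a bipartite multigraph on two copies of the jobs and dummies. An edge $(j',j,i)$ means that $\sigma(j')=j$ and $R_j=i$, where $i=0$ if $j$ is a dummy. It carries three numbers: the indicator of $j'\ne j$, the rounded cost of $j'$, and the rounded weight of $(s,i,j)$, which is zero for a dummy. After deleting edges of rounded cost above $n/\eps$ and rescaling the weights, all three are polynomially bounded integers. Their totals can be encoded in a single polynomially bounded weight. A perfect matching of prescribed weight can then be found in randomised polynomial time, with exponentially small error \citep{mvv87}. Trying all admissible totals solves the problem over $\mathcal{R}_s$.

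If $T\ge\OPT$, we thus find a tuple whose unrounded weighted violation is at most $\alpha/(2n)$. We declare failure whenever this does not happen. With this oracle, the multiplicative weights method \citep{ahk12} finds polynomially many tuples over which every violation has average at most $\alpha/n$. Let $R^s$ come from a uniformly random one of these tuples. Let $\bar x$ be the average of their matrices, and return $x_{ij}=(\bar x_{ij}+\alpha/n)/(1+\alpha)$.
\end{proof}

Independent draws do not preserve the correlations within $R^s$. The next lemma uses the area formula to show that little is lost, provided that a suitable coarse profile is already available.

\begin{lemma}\label{lem:accurate}
For every $\Lambda\ge1$ there are $C\ge1$ and $\zeta\in(0,1)$, depending only on $\eps$ and $\Lambda$, with the following property. Fix $q$, a profile $\theta$, a number $T>0$ and an integer $h_0\ge0$ with $\Phi_{h_0}(\theta)\le\Lambda T$. Let $(R,U,h)$ be a random triple, with $R\in\{1,\dots,n\}^N$, $U\subseteq N$ and $h$ an integer, that always satisfies
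\[
h\ge h_0,\qquad|N\setminus U|+h\le k,\qquad\iint\max\{\nu_R-h,\nu_R^U\}\le T.
\]
Suppose that $\Pr[R_j<\theta_j]\le\zeta$ for all $j$. Let $Y$ consist of $2g$ independent draws from a distribution $y$ with $g\,y(i,j)\ge C\Pr[R_j=i]$ for all $i,j$. Then $Q_0(\theta[Y],q)\le(1+6\eps)T$ with probability at least $1/4$.
\end{lemma}

\begin{proof}
Let $J=(2+\log_{1+\eps}(1/\eps))^2$. Choose $\delta>0$ with $\delta(\Lambda+2+J\Lambda)\le\eps/16$, and put $C=16/\delta^2$. Choose $\zeta>0$ with $\sqrt\zeta\le\eps/16$ and $2\sqrt\zeta+2C\zeta\le1/C$. We draw the triple independently of $Y$ and use it to construct a recovery for $\rho=\theta[Y]$. Four non-negative error terms $e_1,\dots,e_4$ will arise.

\emph{Preparation.} Replace $R$ by $\min\{R,\theta\}$, which does not increase the integral. Let $S$ be the set of jobs with $q_j=0$ or $\Pr[j\in U,\,R_j=\theta_j]\ge\sqrt\zeta$. Since $\sum_{j\in U}q_jR_j\le T$, we have $\sum_{j\in S}q_j\theta_j\le T/\sqrt\zeta$. Now raise $R_j$ to $\theta_j$ for all $j\in S$. The integral becomes at most $T+e_1$, where $e_1$ is the sum of $q_j\theta_j$ over the jobs that were raised. Thus $\E e_1\le\sqrt\zeta\,T$.

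For the modified $R$, let $W=\{j\in U:R_j<\theta_j\}$. Then $\sum_{j\in W}q_jR_j\le T$. Also, $\Pr[j\in U]\le2\sqrt\zeta$ for $j\notin S$.

\emph{Comparing counts.} Call $(i,j)$ \emph{relevant} if $j\notin S$ and $i<\theta_j$. Split $Y$ into two batches of $g$ draws. Discard all irrelevant draws, and keep a relevant draw $(i,j)$ independently with probability $C\Pr[R_j=i]/(g\,y(i,j))$. A kept draw is \emph{usable} if its job is not in $U$ and occurs in no other kept draw of either batch. A given kept draw is unusable with probability at most $2\sqrt\zeta+2C\zeta\le1/C$.

Fix a batch and a deterministic set $\Gamma$ of relevant pairs. Let $Y_\Gamma$ be the number of usable draws of this batch in $\Gamma$. Let $Z_\Gamma=|\{j:(R_j,j)\in\Gamma\}|$ and $\mu=\E Z_\Gamma$. We claim that
\begin{equation}\label{eq:dom}
\Pr[Y_\Gamma<Z_\Gamma+4\mu]\le\delta\qquad\text{if }\mu\ge\delta.
\end{equation}
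The number of kept draws in $\Gamma$ is binomial with mean $C\mu$, so it is below $C\mu/2$ with probability at most $4/(C\delta)$. The sum of $Z_\Gamma+4\mu$ and the number of unusable kept draws in $\Gamma$ has mean at most $6\mu$, so it exceeds $C\mu/2$ with probability at most $12/C$. These probabilities sum to at most $\delta$, which proves \eqref{eq:dom}.

Call $\Gamma$ \emph{deficient} if $Y_\Gamma<Z_\Gamma$. Every deterministic $\Gamma$ is deficient with probability at most $\delta$, since for $\mu<\delta$ we have $\Pr[Z_\Gamma>0]<\delta$.

\emph{The term $\nu-h$.} Put $F=(\nu_R-h)_+$ and $\bar F=(\nu_\theta-h_0)_+$. The function $\bar F$ is deterministic and has integral at most $\Lambda T$. It dominates both $F$ and $(\nu_\rho-h)_+$. Let $\Gamma=\Gamma(t,u)$ be the set of relevant pairs with $i\le t<\theta_j$ and $q_j>u$. At $(t,u)$ we have $\nu_R=\nu_\theta-Z_\Gamma$ and $\nu_\rho\le\nu_\theta-Y_\Gamma$. Therefore
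\begin{equation}\label{eq:first}
(\nu_\rho-h)_+\le F+\bar F\cdot\mathbf{1}[\Gamma(t,u)\text{ is deficient in the first batch}].
\end{equation}
The integral $e_2$ of the last term satisfies $\E e_2\le\delta\Lambda T$.

\emph{Replacing $W$.} Partition the relevant pairs into \emph{shapes} according to the values $\lfloor\log_{1+\eps}i\rfloor$ and $\lfloor\log_{1+\eps}q_j\rfloor$. Let $W'$ be the set of $j\in W$ for which the shape of $(R_j,j)$ is deficient in the first batch. Replace the jobs of $W\setminus W'$ by the jobs of distinct usable first-batch draws of the same shapes. Each new rectangle lies in the old one enlarged by $1+\eps$ in both directions. The added area is at most $3\eps T$ in total.

Replace $W'$ by the jobs of the $|W'|$ usable second-batch draws of smallest area $iq_j$. To see when this is possible, let $w$ be an integer median of $|W|$. We restrict attention to the event $|W|\le w$, which has probability at least $1/2$. If $w=0$, nothing needs replacing and we set $e_3=0$.

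Otherwise let $\tau_0=2T/w$, and let $\Gamma_\tau$ be the set of relevant pairs of area at most $\tau$. At most $w/2$ jobs of $W$ have area above $\tau_0$, and $|W|\ge w$ with probability at least $1/2$. The unconditional mean of $Z_{\Gamma_{\tau_0}}$ is therefore at least $w/4\ge\delta$. By \eqref{eq:dom}, the second batch has $Y_{\Gamma_{\tau_0}}\ge w$, except with probability $\delta$. When this holds and $|W|\le w$, the replacement exists and has area at most
\[
\int_0^{\tau_0}(|W'|-Y_{\Gamma_\tau})_+\,d\tau\le\sum_{j\in W'}q_jR_j+e_3.
\]
Here $e_3$ is $w$ times the measure of the set of $\tau\le\tau_0$ for which $\Gamma_\tau$ is deficient in the second batch. For all other $\tau$, the integrand is at most the number of jobs in $W'$ with area above $\tau$. We have $\E e_3\le2\delta T$.

\emph{The loss from changing shapes.} Call a point $(t,u)$ \emph{exposed} if some shape that is deficient in the first batch contains a pair with $t<i\le t/\eps$ and $u<q_j\le u/\eps$. At most $J$ shapes contain such a pair. Hence the integral $e_4$ of $\bar F$ over the exposed points satisfies $\E e_4\le J\delta\Lambda T$. An unexposed point in the rectangle of $j\in W'$ has $t<\eps R_j$ or $u<\eps q_j$. It follows that
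\begin{equation}\label{eq:overlap}
\iint\min\{F,\nu_R^{W'}\}\le2\eps T+e_4.
\end{equation}

\emph{The total cost.} Let $U'$ be obtained from $U$ by these replacements. By the definition of usable draws, $|U'|=|U|$. Jobs in $U\setminus W$ have $\rho_j\le\theta_j=R_j$. Lemma~\ref{lem:area}(a) for $(U',h)$, together with \eqref{eq:first}, gives
\[
Q_0(\rho,q)\le\iint\Big(\max\{F,\nu_R^{U\setminus W'}\}+\nu_R^{W'}\Big)+3\eps T+e_2+e_3.
\]
For non-negative numbers, $\max\{F,a\}+b\le\max\{F,a+b\}+\min\{F,b\}$. By \eqref{eq:overlap}, we obtain
\[
Q_0(\rho,q)\le(1+5\eps)T+e_1+e_2+e_3+e_4.
\]
The sum of the errors has mean at most $\eps T/8$, so it exceeds $\eps T$ with probability at most $1/8$. All required events hold together with probability at least $1/2-\delta-1/8\ge1/4$.
\end{proof}

Simply repeating Lemma~\ref{lem:accurate} would lose a constant factor in the exponent of the failure probability. The following lemma avoids this loss, and it holds for any monotone property. Its proof adapts the idea of conditioning on some variables to make others nearly independent, as used by \cite{rt12}.

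\begin{lemma}\label{lem:amplify}
Choose $\eta\in(0,1)$ with $1-\eta+\eta\ln\eta\ge1-\eps/8$. For every integer $B\ge1$, there is $L_0=L_0(\eps,B)$ with the following property. Let $\omega$ be a distribution on a finite set, and let $n\ge1$ be an integer. Let some subsets be called good, where supersets of good sets are good. Suppose that $Bn$ independent draws from $y$ form a good set with probability at least $1/4$, for every distribution $y$ with
\begin{equation}\label{eq:near}
n\,\omega\big(\{e:y(e)<\eta\,\omega(e)\}\big)\le1-\eps/8.
\end{equation}
Then, for every integer $L\ge L_0$, the probability that $Ln$ independent draws from $\omega$ do not form a good set is at most $e^{-(1-\eps)L}$.
\end{lemma}

\begin{proof}
Suppose that this probability is larger. Let $X_1,\dots,X_{Ln}$ be the draws conditioned on not forming a good set. This sequence is exchangeable, and its relative entropy $\KL$ with respect to $\omega^{\otimes Ln}$ is less than $(1-\eps)L$.

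Let $y_i$ be the conditional law of $X_{i+1}$ given $X_1,\dots,X_i$, and let $d_i=\E\,\KL(y_i\|\omega)$. By the chain rule, $\sum_{i=0}^{Ln-1}d_i<(1-\eps)L$. For $i\le i'$, exchangeability gives $\E[y_{i'}\mid X_1,\dots,X_i]=y_i$, and hence
\begin{equation}\label{eq:incr}
\E\,\KL(y_{i'}\|y_i)=d_{i'}-d_i.
\end{equation}
In particular, $(d_i)$ is non-decreasing. For $i\le\eps Ln/2$, this implies $nd_i\le(1-\eps)/(1-\eps/2)\le1-\eps/2$.

Let $M=\lfloor\eps L/(2B)\rfloor$, which is positive for large $L$. Some $i\in\{0,Bn,\dots,(M-1)Bn\}$ satisfies $d_{i+Bn}-d_i\le1/(Mn)$. Let $P$ be the conditional law of $(X_{i+1},\dots,X_{i+Bn})$ given $X_1,\dots,X_i$. The chain rule and \eqref{eq:incr} give
\begin{equation}\label{eq:block}
\E\,\KL(P\|y_i^{\otimes Bn})=\sum_{i'=i}^{i+Bn-1}(d_{i'}-d_i)\le B/M.
\end{equation}

By Markov's inequality, $n\KL(y_i\|\omega)\le1-\eps/4$ with probability at least $\eps/4$. Write $\KL(y_i\|\omega)=\sum_e\omega(e)\psi(y_i(e)/\omega(e))$, where the sum is over the support of $\omega$ and $\psi(z)=1-z+z\ln z$. The function $\psi$ is non-negative, and it is at least $1-\eps/8$ on $[0,\eta]$. On this event, $y_i$ therefore satisfies \eqref{eq:near}.

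Good sets then have probability at least $1/4$ under $y_i^{\otimes Bn}$, whereas they have probability $0$ under $P$. Thus $\KL(P\|y_i^{\otimes Bn})\ge\ln(4/3)>1/4$ on this event. By \eqref{eq:block}, $\eps/16\le B/M$, which is false for large $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
We may assume that some scenario is non-zero, so that $\OPT\ge1$. With probability at least $0.99$, binary search with Lemma~\ref{lem:config} gives a matrix $x$ for some $T\le\OPT$. Put $T'=(1+\eps)T$. Let $L$ be the larger of $\lceil\ln(10K)/(1-\eps)\rceil$ and a sufficiently large integer that depends only on $\eps$. The constants $\Lambda,C,\zeta,\eta,B$ below do not depend on $L$.

\emph{The coarse profile.} For each $s$, extend $R^s$ to a random triple $(R^s,U,h)$ by choosing a minimiser in Lemma~\ref{lem:area}(a). Let $h_s$ be the least integer with $\Pr[h\le h_s]\ge\alpha$. Conditioned on $h\le h_s$, the marginals of $R^s$ are at most $2x_{ij}/\alpha$, and $\iint(\E\nu_{R^s}-h_s)_+\le T'$ by Jensen's inequality.

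Sample $\rho=\rho(x,A)$ with $A=320L/\alpha$, and apply \eqref{eq:Phi} to these conditional distributions. Since $4^{-L}\le1/(10K)$, the sum over all scenarios of $(\Phi_{h_s}(\rho)-10T')_+$ has mean at most $30T'$. With probability at least $0.89$, therefore, $\rho$ has density $4A$ and $\Phi_{h_s}(\rho)\le310T'$ in every scenario $s$. Fix such a $\rho$.

Let $\Lambda=310\cdot1280/(\alpha\eps)$, take $C$ and $\zeta$ from Lemma~\ref{lem:accurate}, and set
\[
\theta_j=\min\Big\{\frac{1280}{\alpha\eps}\,\rho_j,\ \min\{t:x_j(t)\ge\alpha\zeta/2\}\Big\}.
\]
This profile has density $\eps L+2/(\alpha\zeta)\le2\eps L$. As $\Phi$ is monotone and positively homogeneous, $\Phi_{h_s}(\theta)\le\Lambda T'$ in every scenario $s$.

\emph{The sample.} Let $Y$ consist of $Ln$ independent draws from $\omega=x/n$. Fix $s$, and call a set $Y'$ of pairs good if $Q_0(\theta[Y'],q^s)\le(1+6\eps)T'$. We check the hypothesis of Lemma~\ref{lem:amplify} with $B=2\lceil2C/(\alpha\eta)\rceil$.

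Let $y$ satisfy \eqref{eq:near}, and let $Z$ be the set of pairs with $y<\eta\omega$. The probability that some $(R^s_j,j)$ lies in $Z$ is at most $(1+\alpha)(1-4\alpha)\le1-3\alpha$. Also, $\Pr[h<h_s]<\alpha$. Condition the triple on neither event occurring, which has probability at least $\alpha$. The conditional marginals vanish on $Z$, and elsewhere they satisfy
\[
\Pr[R^s_j=i]\le\frac{2x_{ij}}{\alpha}\le\frac{2n\,y(i,j)}{\alpha\eta}.
\]
The first bound also gives $\Pr[R^s_j<\theta_j]\le\zeta$. So Lemma~\ref{lem:accurate} applies with $T'$, $h_0=h_s$ and $g=Bn/2$, as required.

By Lemma~\ref{lem:amplify}, $Y$ is good for all scenarios with probability at least $1-Ke^{-(1-\eps)L}\ge0.9$. For $t=1,\dots,n$, the number of draws of rank at most $t$ is binomial with mean $Lt$. It exceeds $(1+\eps)Lt$ with probability at most $e^{-\eps^2Lt/3}$. For large $L$, the profile $\theta[Y]$ thus has density $(1+3\eps)L$ with probability at least $0.99$.

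\emph{The schedule.} Apply Lemma~\ref{lem:convert} to $\theta[Y]$ with $\ell=0$, $c=\eps L$, $\lambda=\lceil e^{1/\eps^2}\rceil$ and $\pi_s=1/K$. Then $a'=(1+5\eps)L$, $a'/c\le4/\eps$ and $b_s\le\eps^2\ln(2K)\le\eps^2L$. The objective value is at most
\[
\Big((1+5\eps)(1+6\eps)(1+\eps)L+8\eps L+12/\eps+4\lambda^2\Big)\OPT.
\]
The total probability of failure is below $1/3$. Rescaling $\eps$ completes the proof.
\end{proof}

If $k\le\ln K$, the algorithm of Theorem~\ref{thm:k} runs in polynomial time. Using Theorem~\ref{thm:log} in the remaining case gives our main upper bound.

\begin{corollary}\label{cor:main}
For every fixed $\eps>0$, \eqref{prob} has a randomised polynomial-time approximation algorithm with ratio $(1+\eps)\min\{k,\ln K\}+O_\eps(1)$, where both $k$ and $K$ are part of the input.
\end{corollary}

\section{Hardness of approximation}\label{sec:hard}

We now match both leading terms of Corollary~\ref{cor:main}. In this section, $K$ is part of the input. A \emph{cover} of a hypergraph is a set of vertices that meets every hyperedge.

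\begin{theorem}\label{thm:hardk}
For every fixed $k\ge3$ and $\eps\in(0,1)$, it is NP-hard to approximate \eqref{prob} within $k-1-\eps$, even if $p=0$.
\end{theorem}

\begin{proof}
\cite{dgkr05} show that, for all $k\ge3$ and $\delta>0$, it is NP-hard to distinguish between the following cases for a $k$-uniform hypergraph $(V,E)$:
\begin{itemize}
\item[(Y)] there is a cover with at most $(1/(k-1)+\delta)|V|$ vertices;
\item[(N)] every set of at least $\delta|V|$ vertices contains a hyperedge.
\end{itemize}
Fix a small $\eta>0$. Let $M=\lceil2k/\eta\rceil$ and $\delta=\eta/(2\binom Mk)$, and write $n_c=|V|M^c$.

For each \emph{scale} $c=1,\dots,M$, create $M^c$ jobs as copies of each vertex. Add one job whose processing time is always zero. A scenario is specified by an ordering $(v_1,\dots,v_k)$ of a hyperedge, by scales $c_1<\dots<c_k$, and by one copy of each $v_i$ at scale $c_i$. That copy has processing time $1/n_{c_i}$, and all other jobs have processing time zero. The instance has polynomial size, and multiplying by $n_M$ makes the data integral.

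In case (Y), give rank $1$ to the zero job. Then rank the scales in increasing order, placing the copies of cover vertices first within each scale. Jobs of scale at most $c$ have rank at most $2n_c$. In a given scenario, leave in place one of its $k$ jobs that is a copy of a cover vertex. This job costs at most $1/(k-1)+\delta+2/M$.

Rotate the other $k-1$ jobs together with the zero job. Each of the $k-1$ jobs takes the next smaller rank in this group, and the zero job takes the largest. This moves $k$ jobs. A moved job of scale $c$ receives a rank of at most $2n_{c-1}$, and so costs at most $2/M$. Hence $\OPT\le1/(k-1)+2\eta$.

In case (N), take any schedule. Let $V_c$ be the set of vertices that have a copy at scale $c$ with rank above $(1-\eta)n_c$. At least $\eta n_c$ jobs of scale $c$ have such a rank, so $|V_c|\ge\eta|V|$. If a fraction $f$ of the vertices lie in at least $k$ of the sets $V_c$, then $\eta M\le fM+k$, which gives $f\ge\eta/2$. Thus some $k$ of these sets have at least $\delta|V|$ vertices in common, and their intersection contains a hyperedge.

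This gives a scenario with $k$ jobs that each cost more than $1-\eta$ before recovery. A recovery lowers the rank of at most $k-1$ jobs, so $\OPT\ge1-\eta$. The gap between the two cases tends to $k-1$ as $\eta\to0$.
\end{proof}

Assuming the Unique Games Conjecture, $1/(k-1)$ can be replaced by $1/k$ in (Y) \citep{kr08}. The same proof then gives the bound $k-\eps$.

\begin{theorem}\label{thm:hardlog}
If $k$ is part of the input, then for every $\eps\in(0,1)$ it is NP-hard to approximate \eqref{prob} within $(1-\eps)\ln K$, even if $p=0$ and all processing times are $0$ or $1$.
\end{theorem}

We need the hardness of set cover in a form that also accounts for the number of sets. The following lemma is the reduction of \cite{f98}, as developed by \cite{m15} and \cite{ds14}. We include it only to verify the parameters.

\begin{lemma}\label{lem:cover}
For every $\eps\in(0,1)$, given a hypergraph $(V,E)$ and an integer $t$, it is NP-hard to distinguish whether the minimum size of a cover is at most $t$ or at least $(1-\eps)t\ln(|V|^2|E|)$.
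\end{lemma}

\begin{proof}
A label cover instance consists of a bipartite graph with sides $A$ and $B$, an alphabet $\Sigma$, and a (possibly partial) map $\pi_e:\Sigma\to\Sigma$ for each edge $e$. A labelling satisfies $e$ if $\pi_e$ maps the label of its end $a(e)\in A$ to the label of its other end. By \citet[Corollary~1.4]{ds14}, for instances of size $m$ with $|\Sigma|\le m$, it is NP-hard to distinguish whether all edges, or at most a $(\log m)^{-3}$ fraction of them, can be satisfied.

Replace each $a\in A$ by $\deg(a)$ copies whose edges have weight $1/\deg(a)$. This preserves the value and makes $a(e)$ uniform when $e$ is drawn by weight. There are now at most $m^2$ edges, and $|A|\le m$.

Fix a large integer $D$ and let $\ell=\lceil D^3\ln m\rceil$. The anti-universal sets of \cite{nss95} provide, in polynomial time, a family $\mathcal{F}$ of at most $(D/(D-1))^\ell\ell^{O(\log\ell)}\log m$ functions $\Sigma\to\{1,\dots,D\}$ with the following property. For any values prescribed on at most $\ell$ labels, some $f\in\mathcal{F}$ differs from the prescribed value on each of these labels.

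Let $V=A\times\Sigma$ and $t=|A|$. For each $f\in\mathcal{F}$ and each tuple $(e_1,\dots,e_D)$ of edges with a common end in $B$, create the hyperedge
\[
\bigcup_{i=1}^D\{(a(e_i),\sigma):f(\pi_{e_i}(\sigma))=i\}.
\]
For large $m$, we have $\ln(|V|^2|E|)\le\ell/(D-1)+(2D+5)\ln m=(1+O(1/D))\ell/D$. A labelling that satisfies all edges gives a cover of size $t$.

Conversely, regard a cover of size at most $(1-1/D)t\ell/D$ as a list of labels for each $a\in A$. Draw a vertex of $B$ by weighted degree, and draw $D$ incident edges independently by weight. With probability at least $1/D$, their lists have total length at most $\ell$. The $D$ projected lists are then not pairwise disjoint, as otherwise some $f\in\mathcal{F}$ would give an uncovered hyperedge. By symmetry, with probability at least $D^{-3}$, the first two lists have length at most $\ell$ and have intersecting projections.

Label each vertex of $A$ at random from its list. Label each vertex of $B$ by projecting a random list entry along an incident edge drawn by weight, using an arbitrary label wherever these rules give none. The expected satisfied fraction is at least $D^{-3}\ell^{-2}$, which exceeds $(\log m)^{-3}$ for large $m$. Choosing $D$ large enough proves the lemma.
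\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hardlog}]
Take an instance from Lemma~\ref{lem:cover}, and let $\tau$ be the minimum size of a cover. We may assume that no hyperedge is empty and that $t\ge1/\eps$, since the other instances are decidable in polynomial time. Let $d=|V|$, and pad each hyperedge to size $d$ with new private vertices. This does not change $\tau$.

Take $d^2$ disjoint copies of the padded hypergraph. Their vertices are jobs, and the indicator vectors of their hyperedges are the $K=d^2|E|$ scenarios. Add $d-1$ jobs whose processing time is always zero, and let $k=2(d-1)$.

Suppose that $\tau\le t$. Give the smallest ranks to the zero jobs, and the next ranks to a cover of all copies with at most $d^2t$ vertices. In each scenario, leave one cover vertex of the hyperedge in place and swap its other $d-1$ jobs with the zero jobs. The cost is at most $d-1+d^2t+d(d-1)/2\le d^2(t+1)$.

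On the other hand, in any schedule the $d^2\tau-1$ jobs of smallest rank miss some hyperedge. To bring all $d$ of its jobs below rank $d^2\tau$, another $d$ jobs must move in the opposite direction. Since $2d>k$, we get $\OPT\ge d^2\tau$. The gap between the two cases of Lemma~\ref{lem:cover} is therefore at least $\frac{t}{t+1}(1-\eps)\ln K\ge(1-2\eps)\ln K$.
\end{proof}

\section{Conclusions}\label{sec:concl}

Recoverable robust single machine scheduling is 2-approximable with one scenario, and also with many scenarios and no recovery. We have shown that it behaves like a covering problem when both features are present. For fixed $k$, the best polynomial-time ratio is $(1+o(1))k$ as $k\to\infty$, unless $\mathrm{P}=\mathrm{NP}$. When $k$ is part of the input, the best randomised ratio has leading term $\ln K$, up to a factor arbitrarily close to one, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This growth is caused by the worst-case criterion, since a constant ratio is possible for expected costs.

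The algorithms are intended to locate these thresholds. Their constants are large, and we make no claim about practical performance. The exact best ratio for small $k$ remains open, as does the best constant for expected costs. Our lower bounds treat the terms $k$ and $\ln K$ separately, and they do not settle the case in which $k$ grows with the input but more slowly than $\ln K$. Finally, our algorithms need the scenarios to be listed. It would be interesting to know which implicitly described discrete uncertainty sets allow similar guarantees.

\end{document}
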